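# Uniform Inference with Random Weight Neural Network Sieves: The Critical Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random neurons ridge regression needs to estimate an $s$-Hölder function of $d\ge2$ variables at the minimax sup-norm rate. The neurons are ReLU$^m$ units with i.i.d. parameters, and $d/2<s<m+(d+1)/2$. For the standard network the critical width is $n^{(d+1)/(2s+d)}$, polynomially more than the dimension $n^{d/(2s+d)}$ of an optimal spline sieve. Below this power of $n$, every ridge penalty, including zero, is polynomially suboptimal. Above it, the exact rate $(\log n/n)^{s/(2s+d)}$ is attained. Giving the network the single extra input $|x|^2$ lowers the critical width to $n^{d/(2s+d)}$. Above the critical width, a multiplier bootstrap yields honest and asymptotically exact uniform confidence bands for both networks. No condition is imposed on eigenvalues, leverage scores or Lebesgue constants. The positive results hold on interior sets, for a smooth design density, when observations in a thin boundary layer are down-weighted. Their main ingredient is that the ridge residual, averaged over the hidden layer, is a pseudodifferential operator at finite width.

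## 1 Introduction

A random weight neural network (RWNN) draws its hidden layer once and fits the output layer by penalized least squares (Rahimi and Recht, 2007). It is therefore a linear sieve, and one may ask whether it can replace splines or wavelets in nonparametric inference. For those bases, least squares attains the minimax sup-norm rate of Stone (1982) and supports uniform confidence bands (Chen and Christensen, 2015; Belloni et al., 2015). The proofs use the local support of the basis to bound the Lebesgue constant of the projection.

Ballarin, Gonon and Grigoryeva (2026) take up this question for RWNNs. They show that these sieves are necessarily ill-conditioned and prove limit theorems for individual functionals. Their explicit sup-norm rate uses stratified hidden parameters and assumes bounds on the empirical Lebesgue constant and leverage, which they examine numerically for $d=1$. They leave uniform confidence bands and bootstrap validity open.

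Other work addresses $L^2$ loss or different estimators. Bach (2017), Rudi and Rosasco (2017) and Wang (2026) bound the number of random features sufficient for optimal $L^2$ rates. Liu, Mao and Xu (2025) show that random ReLU$^m$ neurons approximate Sobolev functions in $L^2$ as efficiently as splines, up to logarithms. Jacot et al. (2020) and Defilippis, Loureiro and Misiakiewicz (2024) give deterministic equivalents for the average predictor and the test error.

In sup-norm, Yang, Bhattacharya and Pati (2017) and Singh and Vijaykumar (2023) study kernel methods, and Peng (2026) studies trained networks. Hou and Li (2026) obtain the minimax rate for a wavelet kernel. They also show that a kernel with a Sobolev-equivalent norm can have polynomially excessive uniform bias, so spectral information alone cannot settle our question. We know of no earlier result giving the minimax Hölder sup-norm rate, or valid uniform bands, for a finite network with i.i.d. neurons in dimension $d\ge2$.

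### 1.1 Preview of contributions

The width $K$ and the ridge penalty determine a bandwidth $b$. Put $d_*=d+1$ for the standard network, and $d_*=d$ for the *lifted* network, which also receives $|x|^2$ as an input.

First, we show that the maximal mean squared sup-norm error is, up to factors $n^{o(1)}$,
$$
b^{2s}+\frac1{nb^d}+\frac{b^{2s}}{Kb^{d_*}} .
$$
The first two terms are the usual squared bias and variance. The third is caused by the randomness of the hidden layer. When it is polynomially smaller than the first, the upper bound loses no logarithm.

Second, we identify the critical width $n^{d_*/(2s+d)}$. The lower bound covers all penalties and includes the unweighted estimator. The extra dimension for the standard network has a geometric cause. A target that oscillates across the rays from a point is correlated with all hyperplanes through that point, and the sampling errors of those neurons accumulate there. Lifted neurons break along spheres, for which we prove that this cannot happen.

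Third, we establish the Gaussian approximation and bootstrap validity needed for uniform confidence bands. The required leverage and variance bounds are proved from primitive conditions.

**Table 1.** Selected sup-norm results.

| Result | Estimator | Conclusion |
|---|---|---|
| Chen and Christensen (2015) | Splines, wavelets | Minimax rate with $K\asymp(n/\log n)^{d/(2s+d)}$ |
| Hou and Li (2026) | Ridge with a wavelet kernel | Minimax rate |
| Ballarin et al. (2026) | Stratified RWNN | Rate on source classes under assumed stability |
| Corollary 4.3 | Standard i.i.d. RWNN | Minimax rate, critical width $n^{(d+1)/(2s+d)}$ |
| Corollary 4.3 | Lifted i.i.d. RWNN | Minimax rate, critical width $n^{d/(2s+d)}$ |
| Theorem 4.4 | Both networks | Honest, asymptotically exact bands |

The upper bounds avoid the Lebesgue constant. Translations, rotations and dilations map neurons to neurons, and we use this to show that the averaged residual operator is smooth under conjugation by them. That such smoothness characterizes pseudodifferential operators is an idea of Beals (1977), Cordes (1979) and Taylor (1997). We also borrow a row-and-column argument from Buchholz (2001) and self-improving estimates from random matrix theory (Erdős, Knowles and Yau, 2013). The lower bound uses ridgelets (Candès, 1999). Quadratic neurons have been studied for approximation, for instance by Frischauf, Scherzer and Shi (2021).

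Section 2 defines the estimators, Section 3 treats the population problem, and Section 4 contains the statistical results. Section 5 concludes. Proofs are in Appendices A–D.

### 1.2 Notation

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, the tuning and all running indices. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-L})$ for every $L$. We write $A\prec B$ if, for every $\delta>0$, $|A|\le n^\delta B$ w.o.p., uniformly in all parameters. This notation is also used for deterministic quantities.

Let $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$ and $e_\eta(x)=e^{i\eta\cdot x}$. The class $\mathrm{Op}S^r$ consists of the pseudodifferential operators whose symbols satisfy $|\partial_x^\beta\partial_\eta^\alpha a|\le C_{\alpha\beta}\langle\eta\rangle^{r-|\alpha|}$. We use their standard calculus (Stein, 1993, Chapter VI).

## 2 Model and random weight neural network sieves

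### 2.1 Nonparametric regression model

Fix integers $d\ge2$ and $m\ge1$, and let
$$
q=m+\frac{d+1}2,\qquad \frac d2<s<q .
$$
We observe i.i.d. pairs with $Y_i=h(X_i)+\epsilon_i$ and $X_i\in\mathcal X=[-1,1]^d$. The function $h$ lies in the unit ball of the Hölder space $C^s(\mathbb R^d)$. Errors are measured by $\|f\|_{\mathcal X_0}=\sup_{\mathcal X_0}|f|$, where $\mathcal X_0\subset(-1,1)^d$ is a fixed compact set with nonempty interior.

**Assumption 1 (Data).** The law of $(X_i,\epsilon_i)$ does not depend on $h$. The density $p$ of $X_i$ is bounded above and away from zero on $\mathcal X$. Given $X_i$, the error is centered and uniformly sub-Gaussian, with variance bounded away from zero.

### 2.2 Standard and lifted networks

Define
$$
\psi(x)=(x,1),\ \ d_*=d+1\quad\text{(standard)},\qquad \psi(x)=(x,|x|^2,1),\ \ d_*=d\quad\text{(lifted)}.
$$
Let $P_\theta=\theta^\top\psi$ and $\phi_\theta=\max(P_\theta,0)^m$. The parameters $\theta_1,\dots,\theta_K$ are i.i.d. from the uniform law $\rho$ on the unit sphere, independently of the data. The feature vector is $g_K=(\phi_{\theta_1},\dots,\phi_{\theta_K})^\top$. Statements apply to both networks unless we say otherwise.

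### 2.3 RWNN ridge estimator

For a known weight $0\le\varpi\le1$, put $\varpi_i=\varpi(X_i)$ and
$$
\widehat h=g_K^\top\widehat\beta,\qquad \widehat\beta=\arg\min_\beta\ \frac1n\sum_{i=1}^n\varpi_i\big(Y_i-g_K(X_i)^\top\beta\big)^2+\lambda|\beta|^2 .
$$
For $\lambda=0$ we take the solution of minimum norm. The choice $\varpi\equiv1$ is the estimator of Ballarin et al. (2026). With $\widehat\Gamma=n^{-1}\sum_i\varpi_ig_K(X_i)g_K(X_i)^\top$, we have
$$
\widehat h(x)=\sum_ip_i(x)Y_i,\qquad p_i(x)=n^{-1}\varpi_i\,g_K(x)^\top(\widehat\Gamma+\lambda)^{\dagger}g_K(X_i).
$$
The risk, averaged over the data and the hidden layer, is
$$
\mathfrak R_n(K,\lambda)=\sup_{\|h\|_{C^s}\le1}\mathbb E\|\widehat h-h\|_{\mathcal X_0}^2 .
$$
We parametrize the penalty by
$$
\mu=\lambda/K,\qquad b=\mu^{1/(2q)},\qquad N=b^{-d},\qquad \kappa=N/K .
$$
Here $b$ acts as a bandwidth and $N$ as the effective dimension. The next two assumptions are used only for the positive results.

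**Assumption 2 (Smooth design and taper).** The density $p$ belongs to $C^\infty(\mathcal X)$. The weight $\varpi\in C^\infty(\mathbb R^d)$ is positive exactly on $(-1,1)^d$, and $|\partial^\alpha\varpi|\le C_{\alpha,\delta}\varpi^{1-\delta}$ for all $\alpha$ and all $\delta\in(0,1)$.

An example is $\varpi(x)=\exp\{-f(x)\sum_j(1-x_j^2)^{-1}\}$, where $f\ge0$ is smooth and equals one near the boundary. Thus $\varpi$ may equal one outside any fixed boundary layer. The density $p$ need not be known.

**Assumption 3 (Tuning).** For some fixed $\delta_0>0$, $\ n^{\delta_0}\le N\le n$ and $n^{\delta_0}N\le K\le n^{1/\delta_0}$.

## 3 Sup-norm approximation by the ridge pseudo-projection

### 3.1 Population residual operators

It is convenient to make the population weight positive everywhere. For a large constant $D_0$, let
$$
w=\varpi p+n^{-D_0}w_0,\qquad w_0(x)=\langle x\rangle^{-4m-d-1},
$$
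where $\varpi p=0$ outside $\mathcal X$. The added term does not enter the estimator. Write $\langle u,v\rangle=\int uvw$, with norm $\|\cdot\|$. On $L^2(w)$ define
$$
T=\int\phi_\theta\otimes\phi_\theta\,d\rho,\quad R=(I+T/\mu)^{-1},\quad R_K=\Big(I+\lambda^{-1}\sum_{k=1}^K\phi_{\theta_k}\otimes\phi_{\theta_k}\Big)^{-1},\quad \overline R=\mathbb ER_K .
$$
Then $R_Kv=v-g_K^\top\beta$, where $\beta$ attains the minimum in
$$
\langle v,R_Kv\rangle=\min_\beta\ \|v-g_K^\top\beta\|^2+\lambda|\beta|^2. \tag{3.1}
$$
In particular $R_Kv$ is defined pointwise. The operator $R$ is its infinite-width counterpart.

### 3.2 The averaged residual

Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near $\mathcal X$, and set $\gamma(\eta)=\min\{1,(b\langle\eta\rangle)^{2q}\}$.

**Theorem 3.1 (Averaged residual).** *Under Assumptions 1–3, $\mathsf A=\chi w\overline R\chi$ is a pseudodifferential operator whose symbol satisfies, for all $\alpha,\beta$,*
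$$
|\partial_x^\beta\partial_\eta^\alpha a(x,\eta)|\prec\langle\eta\rangle^{-|\alpha|}\gamma(\eta). \tag{3.2}
$$
*Moreover, $\|\overline Rh\|_{\mathcal X_0}\lesssim b^s\|h\|_{C^s}$.*

On average, then, both networks have the bias of a kernel smoother as soon as the width polynomially exceeds the effective dimension.

### 3.3 Fluctuation over the hidden layer

**Theorem 3.2 (Fluctuation).** *Under Assumptions 1–3, uniformly over deterministic $h$ with $\|h\|_{C^s}\le1$,*
$$
\|(R_K-\overline R)h\|_{\mathcal X_0}\prec b^s\,(Kb^{d_*})^{-1/2}.
$$

The exceptional event may depend on $h$. This suffices for risk bounds and honest coverage, and it is the reason no Lebesgue constant appears.

## 4 Uniform estimation and inference

### 4.1 Sup-norm estimation bounds

**Theorem 4.1 (Upper bound).** *Let Assumptions 1–3 hold and $N\le n^{1/2-\delta_0}$. For every $\delta>0$,*
$$
\mathfrak R_n(K,\lambda)\le C_\delta\Big(b^{2s}+\frac{\log n}{nb^d}+n^\delta\frac{b^{2s}}{Kb^{d_*}}\Big).
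$$

### 4.2 Lower bounds and the critical width

For small penalties the resolution is limited by $K$ or $n$. Accordingly, put
$$
\bar b=\min\big\{1,\max(b,K^{-1/d},n^{-1/d})\big\}.
$$
Under Assumption 3, $\bar b=b$.

**Theorem 4.2 (Lower bound).** *Let Assumption 1 hold, and let $\varpi$ be identically one or a taper as in Assumption 2. Fix $L,\delta>0$. For all large $n$, all $K\le n^L$ and all $\lambda\ge0$,*
$$
\mathfrak R_n(K,\lambda)\ge n^{-\delta}\Big(\bar b^{2s}+\frac1{n\bar b^d}+\frac{\bar b^{2s}}{K\bar b^{d_*}}\Big).
$$

**Corollary 4.3 (Critical width).** *Let $K=\lceil n^\varkappa\rceil$ with $\varkappa>0$ fixed.*

*(i) If $\varkappa>d_*/(2s+d)$ and Assumptions 1–2 hold, then $\lambda=K(\log n/n)^{2q/(2s+d)}$ gives*
$$
\mathfrak R_n(K,\lambda)\lesssim(\log n/n)^{2s/(2s+d)} .
$$

*(ii) If $\varkappa<d_*/(2s+d)$, then under the conditions of Theorem 4.2 there is $c>0$ such that, for large $n$,*
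$$
\inf_{\lambda\ge0}\mathfrak R_n(K,\lambda)\ge n^{c}\,n^{-2s/(2s+d)} .
$$

**Remark 1.** Unpenalized least squares on $K\asymp n^{d/(2s+d)}$ standard neurons, the classical sieve prescription, has risk at least $n^{-(2s-1)/(2s+d)-o(1)}$. In contrast, $K=\lceil\sqrt n\rceil$ lifted neurons attain the minimax rate for every $s\in(d/2,q)$.

### 4.3 Uniform confidence bands

Let $\widehat\epsilon_i=Y_i-\widehat h(X_i)$ and $\widehat\sigma(x)^2=\sum_ip_i(x)^2\widehat\epsilon_i^{\,2}$. For independent standard Gaussian multipliers $\xi_i$, let $\widehat c_\alpha$ be the conditional $(1-\alpha)$-quantile of
$$
\sup_{x\in\mathcal X_0}\Big|\sum_ip_i(x)\widehat\epsilon_i\xi_i\Big|\Big/\widehat\sigma(x).
$$

**Theorem 4.4 (Honest bands).** *Let Assumptions 1–3 hold, with $N\le n^{1/2-\delta_0}$, $Kb^{d_*}\ge n^{\delta_0}$ and $nb^{2s+d}\log n\to0$. For each $\alpha\in(0,1)$,*
$$
\sup_{\|h\|_{C^s}\le1}\Big|\mathbb P\big(|\widehat h(x)-h(x)|\le\widehat c_\alpha\widehat\sigma(x)\text{ for all }x\in\mathcal X_0\big)-(1-\alpha)\Big|\to0,
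$$
*and $\widehat c_\alpha\|\widehat\sigma\|_{\mathcal X_0}=O_P(\sqrt{N\log n/n})$.*

For every width in Corollary 4.3(i), the choice $b=(n\log^2n)^{-1/(2s+d)}$ is admissible. The band is then within a logarithmic factor of the minimax rate.

## 5 Conclusion

Random ReLU$^m$ sieves support optimal uniform estimation and valid uniform inference despite their ill-conditioning. Standard neurons require a width larger than that of a spline sieve by the factor $n^{1/(2s+d)}$, and one extra input removes this factor.

The results identify the critical exponent but not the behavior exactly at it. We have not shown that the taper or the smoothness of $p$ can be dropped from the upper bounds. The lower bound concerns mean squared risk and deterministic penalties. Analytic activations such as $\tanh$ are not covered.

---

# Appendix

## A Proofs for the averaged residual

In Appendices A–C, $\|h\|_{C^s}\le1$, and $U$ is a fixed open ball containing the support of $\chi$. We use two conventions.

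First, the functions of the hidden layer that occur below are bounded, and Lipschitz in $x$ and $\theta$, with constants polynomial in $n$. Hence uniform $\prec$ bounds hold simultaneously in $x$ and $\theta$, by a net argument, and they pass to moments.

Second, for $v\in\{h,\phi_\theta\}$ we have $\|(1-\chi^2)v\|\lesssim n^{-D_0/2}$. Replacing $v$ by $\chi^2v$ therefore changes $R_Kv(x)$ on $\mathcal X$, and $\langle\phi_\theta,R_Kv\rangle/\mu$, by $O(n^{-D_0/2}/\mu)$. Since $\mu\ge n^{-q}$, such errors are smaller than all our bounds when $D_0$ is large. We call them negligible.

### A.1 Ridge-normalized bounds

Let $\Delta_i$, $i\ge0$, be Littlewood–Paley projections, and let $k_i(y)=2^{id}(1+2^i|y|)^{-d-1}$. Let $\nu_\theta$ be the restriction to $U$ of Lebesgue measure plus surface measure on the sphere or hyperplane $S_\theta=\{P_\theta=0\}$. We have $\nu_\theta(B(y,r))\lesssim r^{d-1}$, and $|P_\theta(y)|\lesssim\operatorname{dist}(y,S_\theta\cap U)$ on $U$. Summing over dyadic shells gives
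$$
\|k_i*\nu_\theta\|_{L^1}\lesssim1,\qquad \|k_i*\nu_\theta\|_\infty\lesssim2^i,\qquad k_i*\nu_\theta\lesssim(2^{-i}+|P_\theta|)^{-1}\ \text{ on }U. \tag{A.1}
$$
Define the envelopes $F_i^h=2^{-is}$ and $F_i^{\phi_\theta}=2^{-i(m+1)}k_i*\nu_\theta$. For $Q\in\mathrm{Op}S^r$ and $v\in\{h,\phi_\theta\}$,
$$
|Q\Delta_i(\chi v)|\lesssim2^{ir}F_i^v, \tag{A.2}
$$
with a constant given by finitely many seminorms of $Q$.

Indeed, the kernel of $Q\Delta_i$ is $O(2^{ir}k_i(y-z))$. For $h$, combine this with $\|\Delta_i(\chi h)\|_\infty\lesssim2^{-is}$. For $\phi_\theta$, the derivatives $\partial^\alpha(\chi\phi_\theta)$ with $|\alpha|\le m+1$ are measures dominated by $C\nu_\theta$, and
$$
I=\sum_{|\alpha|\le m+1}Q_\alpha\partial^\alpha \tag{A.3}
$$
for suitable Fourier multipliers $Q_\alpha\in\mathrm{Op}S^{-m-1}$.

Put $\|v\|_*=\|R^{1/2}v\|$. The next two lemmas use only that $\varpi p$ is bounded.

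**Lemma A.1.** *For $n^{-1/d}\le b\le1$ and $\zeta\in C_c^\infty(U)$,*
$$
\|h\|_*^2\lesssim b^{2s},\qquad\|\phi_\theta\|_*^2\lesssim b^{2m+1}=\mu N,\qquad\|\zeta e_\eta\|_*^2\lesssim\gamma(\eta)\|\zeta\|_{H^q}^2 .
$$

*Proof.* Theorem 2.3 of Liu, Mao and Xu (2025) states that, on a ball in $\mathbb R^{d'}$, every $u\in H^{m+(d'+1)/2}$ is an integral of standard neurons against a function $f$ on the sphere with $\|f\|_{L^2}\lesssim\|u\|_{H^{m+(d'+1)/2}}$. Taking $d'=d$, every $u\in H^q(\mathbb R^d)$ equals $\int f(\theta)\phi_\theta\,d\rho$ on $\mathcal X$, with $\|f\|_{L^2(\rho)}\lesssim\|u\|_{H^q}$.

The same holds for lifted neurons. By the trace theorem, $u=V(\cdot,0)$ for some $V\in H^{q+1/2}(\mathbb R^{d+1})$ of comparable norm. Apply the representation with $d'=d+1$ to $V(x,z-|x|^2)$, and set $z=|x|^2$.

Now $\|v\|_*^2=\min_f\|v-\int f\phi_\theta\,d\rho\|^2+\mu\|f\|_{L^2(\rho)}^2$. Representing the part of $\chi v$ with frequencies at most $1/b$ gives
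$$
\|v\|_*^2\lesssim\int\gamma(\xi)|\widehat{\chi v}(\xi)|^2d\xi+n^{-D_0}\int|v|^2w_0 .
$$
We have $\|\Delta_i(\chi h)\|_{L^2}\lesssim2^{-is}$, and (A.1)–(A.2) give $\|\Delta_i(\chi\phi_\theta)\|_{L^2}\lesssim2^{-i(m+1/2)}$. Both exponents are below $q$, which yields the first two claims. The third follows from $\gamma(\eta+\xi)\lesssim\gamma(\eta)\langle\xi\rangle^{2q}$. ∎

Define
$$
\mathsf E_\theta=\lambda^{-1}R^{1/2}\phi_\theta\otimes R^{1/2}\phi_\theta,\qquad \mathsf H=R^{1/2}R_K^{-1}R^{1/2}=R+\sum_k\mathsf E_{\theta_k}.
$$
By Lemma A.1,
$$
\|\mathsf E_\theta\|\lesssim\kappa,\qquad K\int\mathsf E_\theta\,d\rho=I-R,\qquad\operatorname{tr}(I-R)\lesssim N. \tag{A.4}
$$

**Lemma A.2.** *Under Assumption 3, $\|\mathsf H-I\|\prec\kappa^{1/2}$. Hence $\frac12R\preceq R_K\preceq2R$ w.o.p., and*
$$
|\langle u,(\overline R-R)v\rangle|\prec\kappa^{1/2}\|u\|_*\|v\|_* .
$$

*Proof.* The operator $\mathsf H-I$ is a sum of independent centered operators of norm $O(\kappa)$, with total variance at most $C\kappa(I-R)$. Bernstein's inequality with intrinsic dimension (Minsker, 2017) gives $\mathbb P(\|\mathsf H-I\|>t)\lesssim Ne^{-ct^2/\kappa}$ for $C\sqrt\kappa\le t\le1$. The other claims follow from $R_K=R^{1/2}\mathsf H^{-1}R^{1/2}$ and the deterministic bound $\|\mathsf H^{-1}\|\lesssim1/\mu$. ∎

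### A.2 Smoothness under similarities

Consider the maps $Gy=M(y+z)$, where $M$ is a positive multiple of a rotation. Define the bilinear form $\mathsf B_G(u,v)=\langle u\circ G,\overline R(v\circ G)\rangle$.

**Lemma A.3.** *Under Assumptions 1–3, $G\mapsto\mathsf B_G$ is smooth, and each derivative at the identity satisfies*
$$
|\partial_G^\alpha\mathsf B_G(u,v)|\prec\|u\|_*\|v\|_* .
$$
*The same holds with $R$ in place of $\overline R$.*

*Proof.* **Step 1: change of variables.** For both networks, $\psi\circ G^{-1}=L_G\psi$ with an invertible matrix $L_G$ that is smooth in $G$. Thus
$$
\phi_\theta\circ G^{-1}=|L_G^\top\theta|^m\phi_{\theta'},\qquad \theta'=L_G^\top\theta/|L_G^\top\theta| .
$$
Let $J_G$ be the density of $\theta'$ with respect to $\rho$. Put $f_G(\theta')=|L_G^\top\theta|^{2m}$ and $w_G=(w\circ G^{-1})/\det M$. Changing variables in (3.1) and polarizing gives
$$
\mathsf B_G(u,v)=\mathbb E\Big[\prod_{k=1}^KJ_G(\theta_k)\,\langle u,H_G^{-1}v\rangle\Big],\qquad H_G=\frac w{w_G}+\frac1\lambda\sum_kf_G(\theta_k)\,\phi_{\theta_k}\otimes\phi_{\theta_k}.
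$$
For fixed $n$ we have $w\asymp w_0$, so this expression is smooth in $G$.

At the identity, $J_G=f_G=1$ and $H_G=R_K^{-1}$. The derivatives of $J_G$ and $f_G$ are bounded, and those of $J_G$ have mean zero. The derivatives of $w/w_G$ are $\prec1$ in sup-norm. On $\mathcal X$ this follows from Assumption 2, because $w^{1-\delta}\lesssim n^{\delta D_0}w$ there. Off $\mathcal X$ it follows from $|\partial^\alpha w_0|\lesssim\langle x\rangle^{-|\alpha|}w_0$.

By Leibniz's rule and exchangeability, it suffices to show that operators of the form
$$
K^j\,\mathbb E\big[v_1(\theta_1)\cdots v_j(\theta_j)\,\mathsf H^{-1}\mathsf H_1\mathsf H^{-1}\cdots\mathsf H_l\mathsf H^{-1}\big] \tag{A.5}
$$
have norm $\prec1$. Here $j+l\le|\alpha|$, and the $v_i$ are bounded and centered. Each $\mathsf H_i$ is a deterministic operator of norm $\prec1$ plus $\sum_kf_i(\theta_k)\mathsf E_{\theta_k}$ with $f_i$ bounded.

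**Step 2: expansion in the first $j$ neurons.** Let $\mathsf H_0=R+\sum_{k>j}\mathsf E_{\theta_k}$. The event $\{\|\mathsf H_0-I\|\le1/2\}$ is independent of $\theta_1,\dots,\theta_j$ and holds w.o.p. All factors in (A.5) are polynomially bounded, so its complement contributes $o(1)$.

On this event, expand each $\mathsf H^{-1}$ in a Neumann series around $\mathsf H_0^{-1}$. The perturbation has norm $O(\kappa)=O(n^{-\delta_0})$, so a fixed number of terms leaves a remainder $O(K^{-j})$. Conditionally on $(\theta_k)_{k>j}$, we are left with a bounded number of expressions
$$
K^j\int\prod_{i\le j}\widetilde v_i(\theta_i)\ A_0\mathsf E_{\theta_{i_1}}A_1\cdots\mathsf E_{\theta_{i_r}}A_r\ d\rho^{\otimes j}. \tag{A.6}
$$
The $\widetilde v_i$ are bounded. The operators $A_0,\dots,A_r$ have norm $\prec1$ and do not depend on $\theta_1,\dots,\theta_j$.

**Step 3: bounding (A.6).** If an index $i\le j$ is absent from $(i_1,\dots,i_r)$, then $\widetilde v_i=v_i$ and the integral vanishes. If it occurs once, integrate it out. This produces $K\int\widetilde v_i\mathsf E_\theta\,d\rho$, which is bounded by (A.4).

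For the remaining indices, consider the map
$$
\mathsf C:L^2(w)\to L^2(w)\otimes L^2(K\rho),\qquad(\mathsf Cu)(\theta)=\mathsf E_\theta u .
$$
By (A.4), $\|\mathsf C\|^2=\|K\int\mathsf E_\theta^2\,d\rho\|\lesssim1$. Read (A.6) from right to left.

- The first occurrence of an index is an application of $\mathsf C$, which creates a tensor factor for that index.
- Each intermediate occurrence is multiplication by $\mathsf E_{\theta_i}$.
- The last occurrence, together with the integral over $\theta_i$, is $\mathsf C^*\widetilde v_i$, which removes the tensor factor.

Each map acts as the identity on the other tensor factors, so its norm is unchanged. Hence (A.6) is a product of boundedly many operators of norm $\prec1$.

For $R$, the form is $\langle u,H_G^{-1}v\rangle$ with $H_G=w/w_G+\mu^{-1}\int J_Gf_G\,\phi_\theta\otimes\phi_\theta\,d\rho$. By (A.4), $\|R^{1/2}(\partial_G^\alpha H_G)R^{1/2}\|\prec1$, and the claim follows by differentiating the inverse. ∎

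### A.3 Proof of Theorem 3.1

**Step 1: the symbol.** The symbol of $\mathsf A$ is $a=\chi a_0$, where $a_0(y,\eta)=e^{-iy\cdot\eta}w(y)\overline R(\chi e_\eta)(y)$ is smooth in $\eta$. For $\zeta\in C_c^\infty(U)$, direct substitution gives
$$
\int\zeta(y+z)\,a_0(y,M^\top\eta)\,dy=\mathsf B_G\big((\zeta\circ M^{-1})e_{-\eta},\ (\chi\circ G^{-1})e_\eta\big).
$$
Differentiate at $z=0$, $M=I$. Lemmas A.1 and A.3 yield
$$
\Big|\int\partial^\beta\zeta(y)\ \partial_M^\alpha\big[a_0(y,M^\top\eta)\big]\,dy\Big|\prec\gamma(\eta)\|\zeta\|_{H^{q+|\alpha|}} .
$$
The Sobolev index does not depend on $\beta$. Sobolev embedding therefore gives $|\partial_y^\beta\partial_M^\alpha a_0(y,M^\top\eta)|\prec\gamma(\eta)$ on the support of $\chi$.

The map $M\mapsto M^\top\eta/|\eta|$ is a submersion into $\mathbb R^d$ at $I$, uniformly in $\eta\ne0$. This proves (3.2) for $|\eta|\ge1$. For $|\eta|\le1$, derivatives in $\eta$ only multiply $\zeta$ and $\chi$ by polynomials, and the argument with $M=I$ suffices.

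Thus $\mathsf A$ has seminorms $\prec1$ in $\mathrm{Op}S^0$ and $\prec\mu$ in $\mathrm{Op}S^{2q}$. Put $\gamma_i=\min\{1,(2^ib)^{2q}\}$. By composition and (A.2), for $Q$ in a bounded subset of $\mathrm{Op}S^r$,
$$
|Q\mathsf A\Delta_i(\chi v)|\prec2^{ir}\gamma_iF_i^v,\qquad v\in\{h,\phi_\theta\}. \tag{A.7}
$$
The same holds for $\mathsf A_\infty=\chi wR\chi$, whose symbol we call $a_\infty$. We often use
$$
\sum_i\gamma_i2^{-ir}\lesssim b^r\qquad(0<r<2q). \tag{A.8}
$$

**Step 2: reduction to infinite width.** Lemmas A.1 and A.2 give $\|(a-a_\infty)(\cdot,\eta)\|_{H^{-q}}\prec\kappa^{1/2}\gamma(\eta)$. Interpolate this with (3.2), first in $y$ and then in $\eta$ on dyadic annuli. Since (3.2) holds to all orders, $a-a_\infty$ satisfies (3.2) with an extra factor $\kappa^{1/4}$. By (A.2) and (A.8),
$$
|(\mathsf A-\mathsf A_\infty)(\chi h)|\prec\kappa^{1/4}b^s ,
$$
which is $O(b^s)$. Because $w\gtrsim1$ on $\mathcal X_0$, it remains to show that $f=\mathsf A_\infty(\chi h)$ is $O(b^s)$ there.

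**Step 3: a parametrix.** Let $\mathsf T$ have kernel $\int\phi_\theta(x)\phi_\theta(y)\,d\rho$ with respect to Lebesgue measure. If $\vartheta$ is the angle between $\psi(x)$ and $\psi(y)$, this kernel is a constant multiple of
$$
|\psi(x)|^m|\psi(y)|^m\int_\vartheta^\pi\sin^mu\,\sin^m(u-\vartheta)\,du .
$$
The integral over $[0,\pi]$ is even and analytic in $\vartheta$. The integral over $[0,\vartheta]$ is odd and analytic, and vanishes to order exactly $2m+1$. Also, $\vartheta^2$ is smooth and locally comparable to $|x-y|^2$.

So $\mathsf T$ is locally a classical pseudodifferential operator of order $-(d+2m+1)=-2q$. It is elliptic, since the Fourier transform of an odd power of a Euclidean norm has no zeros. Its principal symbol is positive because $\mathsf T\succeq0$. Let $\mathsf t(x,\eta)\asymp\langle\eta\rangle^{-2q}$ be a symbol that agrees with it for $|\eta|\ge1$.

Choose $\chi_1,\chi_2\in C_c^\infty((-1,1)^d)$, with $\chi_1=1$ on $\mathcal X_0$ and $\chi_2=1$ near the support of $\chi_1$. The identity $(\mu+T)R=\mu I$ gives
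$$
\chi_2(\mu/w+\mathsf T\chi)f=\mu\chi_2h,
$$
up to an error that is negligible in Lipschitz norm.

Let $Q$ have symbol $\chi_1\mu/(\mu/w+\mathsf t)$. Then $Q$ is bounded in $\mathrm{Op}S^0$ and $Q/\mu$ is bounded in $\mathrm{Op}S^{2q}$, uniformly in $n$. Use the first fact to compose $Q$ with $\mu\chi_2/w$, and the second to compose it with $\chi_2\mathsf T\chi$. This gives
$$
Q\chi_2(\mu/w+\mathsf T\chi)=\mu(\chi_1+\mathsf Z),
$$
with $\mathsf Z$ bounded in $\mathrm{Op}S^{-1}$. Hence $\chi_1f=Q(\chi_2h)-\mathsf Zf$, up to a negligible error. The first term is $O(b^s)$ by (A.2) and (A.8). The second is $\prec b^{s+1}$ by (A.7), and so is also $O(b^s)$. ∎

## B Proofs for the fluctuation over the hidden layer

Fix $x\in\mathcal X_0$. For $t\in[b,1]$ and a function $c$ on the sphere, define
$$
\omega_t(\theta)=\frac1{t+|P_\theta(x)|},\qquad [c]_t^2=\int\omega_tc^2\,d\rho+\frac1N\sup_\theta\omega_tc^2 .
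$$
Let $c_v(\theta)=\langle\phi_\theta,R_Kv\rangle/\mu$ and $\bar c_v=\mathbb Ec_v$. Finally, put
$$
W(y)=\frac{\mathbf 1_U(y)}{t+|y-x|^2},\qquad\|f\|_W^2=\int|f|^2W .
$$

### B.1 Mean estimates

The next lemma expresses the gain from lifting.

**Lemma B.1.** *Consider the lifted network. Let $|\widehat\varsigma|\le1$, with $\widehat\varsigma$ supported in $\{\xi\in\mathbb R:|\xi|\asymp2^j\}$. For bounded $f$,*
$$
\int_{|\theta|\le2}\omega_t(\theta)\Big|\int_U\varsigma(P_\theta(y))f(y)\,dy\Big|^2d\theta\prec2^{j(1-d)}\|f\|_W^2 .
$$

*Proof.* Move the origin to $x$. After a linear change of $\theta$ with determinant one, $P_\theta(y)=A\cdot y+C|y|^2+B$ and $\omega_t=(t+|B|)^{-1}$. The inner integral is a constant times
$$
\iint\widehat\varsigma(\xi)\,e^{i(A\cdot\xi y+C\xi|y|^2+B\xi)}f(y)\,dy\,d\xi .
$$
Split $f$ at $|y|^2=t$.

For the outer part, fix $B$. The map $(y,\xi)\mapsto(\xi y,\xi|y|^2)$ is injective, with Jacobian $|\xi|^d|y|^2$. Plancherel's theorem in $(A,C)$ gives the bound $2^{j(1-d)}\int|f|^2/|y|^2$. Integrating $\omega_t$ over the bounded range of $B$ costs a logarithm.

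For the inner part, fix $C$ and use $\omega_t\le1/t$. Apply Plancherel's theorem in $(A,B)$ with the map $(y,\xi)\mapsto(\xi y,\xi)$, whose Jacobian is $|\xi|^d$. ∎

**Lemma B.2.** *Uniformly in $t\in[b,1]$, we have $|\overline R\phi_\theta(x)|^2\prec b^{2m}t\,\omega_t(\theta)$. For the lifted network, in addition,*
$$
[\bar c_h]_t^2\prec b^{2s-2q},\qquad[\bar c_{\phi_{\theta'}}]_t^2\prec N\omega_t(\theta').
$$

*Proof.* By (A.1) and (A.7),
$$
|\overline R\phi_\theta(x)|\prec\sum_i\gamma_i2^{-i(m+1)}\max(1,2^ib)\,\omega_b(\theta)\lesssim b^{m+1}\omega_b(\theta).
$$
The first claim follows because $b\omega_b\le t\omega_t\le1$. For the others we use that, up to a negligible error,
$$
\mu\bar c_v(\theta)=\sum_i\int\chi\phi_\theta f_i,\qquad f_i=\mathsf A\Delta_i(\chi v).
$$

**Step 1: the integral part of $[\cdot]_t$.** By homogeneity in $\theta$, the integral over the sphere is bounded by a multiple of the integral over $|\theta|\le2$. There $P_\theta$ is bounded on $U$, so we may cut off the activation smoothly and decompose it dyadically in frequency. This gives $\phi_\theta=\sum_{j\ge0}\varsigma_j(P_\theta)$ on $U$, with $|\widehat\varsigma_j|\lesssim2^{-j(m+1)}$.

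By Lemma B.1, the function $\theta\mapsto\int_U\varsigma_j^{(l)}(P_\theta)f$ has weighted $L^2$ norm $\prec2^{j(l-q)}\|f\|_W$. For $j=0$ this follows directly from $\int_U|f|\lesssim\|f\|_W$.

For $j\ge i$, apply this bound to $\chi f_i$. For $j<i$, write $f_i=(1-\nabla^2)^k\widetilde f_i$ with $2k>q$, and integrate by parts. This puts at most $2k$ derivatives on $\varsigma_j$, with coefficients that are polynomial in $\theta$ and smooth in $y$. By (A.7), $|\widetilde f_i|\prec2^{-2ki}\gamma_iF_i^v$. Summing over $j$ and $i$,
$$
\Big(\int\omega_t\bar c_v^{\,2}\,d\rho\Big)^{1/2}\prec\mu^{-1}\sum_i2^{-iq}\gamma_i\|F_i^v\|_W . \tag{B.1}
$$

Since $d\ge2$, we have $\int W\prec1$, and so $\|F_i^h\|_W\prec2^{-is}$.

Next, $k_i*W\prec W$ on $U$. To see this at a point $z$, let $r=|z-x|$. On $\{|y-x|\ge r/2\}$ we have $W(y)\lesssim W(z)$. On the complement, $k_i(z-y)\lesssim r^{-d}$, while $\int_{B(x,r)}W\prec r^d\min(t^{-1},r^{-2})$.

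Summing over dyadic radii $|P_{\theta'}(x)|\lesssim r\lesssim1$ also gives
$$
\int W\,d\nu_{\theta'}\prec1+\sum_r\frac{r^{d-1}}{t+r^2}\lesssim\omega_t(\theta').
$$
With (A.1), we obtain
$$
\|F_i^{\phi_{\theta'}}\|_W^2\lesssim2^{-i(2m+1)}\int k_i*W\,d\nu_{\theta'}\prec2^{-i(2m+1)}\omega_t(\theta').
$$
Now (B.1) and (A.8) give both bounds for the integral part.

**Step 2: the supremum part.** By (A.3) and (A.7),
$$
|\bar c_v(\theta)|\prec\mu^{-1}\sum_i2^{-i(m+1)}\gamma_i\int F_i^v\,d\nu_\theta . \tag{B.2}
$$
For $v=h$ this is $\prec b^{m+1+s-2q}$. Since $\omega_t\le1/b$, it follows that $N^{-1}\omega_t\bar c_h^{\,2}\prec b^{2s-2q}$.

For $v=\phi_{\theta'}$, write $\theta'=\pm\sqrt{1-r^2}\,\theta+r\theta''$ with $r\in[0,1]$ and a unit vector $\theta''\perp\theta$. We claim that
$$
\text{the surface measure of }\{y\in S_\theta\cap U:|P_{\theta''}(y)|\le\varepsilon\}\text{ is }O(\sqrt\varepsilon). \tag{B.3}
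$$

Stereographic projection is bi-Lipschitz on $U$. It identifies the functions $P_\theta/(1+|y|^2)$, linearly and bijectively in $\theta$, with the affine functions on $\mathbb S^d$. It maps $S_\theta$ into a hyperplane section of $\mathbb S^d$, of some radius $r_0\le1$. Subtract a multiple of $\theta$ from $\theta''$ so that the corresponding affine function has gradient parallel to this hyperplane. Its values on the section are unchanged, and its coefficient vector still has norm $\gtrsim1$.

If $\varepsilon$ is small and the set in (B.3) is nonempty, the gradient must therefore have norm $\gtrsim1$. The set then lies in a slab of width $O(\varepsilon)$ across a $(d-1)$-sphere of radius $r_0$. Its measure is $\lesssim r_0^{d-1}\sqrt{\varepsilon/r_0}\le\sqrt\varepsilon$, which proves (B.3).

On $S_\theta$ we have $P_{\theta'}=rP_{\theta''}$. Hence (A.1) and (B.3) give $\int k_i*\nu_{\theta'}\,d\nu_\theta\lesssim2^i(1+2^ir)^{-1/2}$. Summing (B.2) yields
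$$
|\bar c_{\phi_{\theta'}}(\theta)|\prec N(1+r/b)^{-1/2}.
$$
Finally, $|P_{\theta'}(x)|\le|P_\theta(x)|+Cr$ implies $\omega_t(\theta)\lesssim(1+r/b)\,\omega_t(\theta')$. ∎

### B.2 A leave-one-out inequality

A superscript $-$ refers to the network with $K-1$ neurons and the same $\lambda$.

**Lemma B.3.** *Let $\mathcal L$ be a linear map into a Hilbert space, and let $Y,Z$ be deterministic. Suppose that $\|\mathcal LR^-\phi_\theta\|^2\prec Y\omega_t(\theta)$ uniformly in $\theta$, and that $[c_v^-]_t^2\prec Z$. Suppose also that in both bounds the ratio of the two sides is always at most polynomial in $n$. Then*
$$
\|\mathcal L(R_K-\overline R)v\|^2\prec YZ/K .
$$

*Proof.* By the Sherman–Morrison formula, adding a neuron $\theta$ changes $R^-v$ by
$$
-\frac{\langle\phi_\theta,R^-v\rangle}{\lambda+\langle\phi_\theta,R^-\phi_\theta\rangle}\,R^-\phi_\theta .
$$
Its image under $\mathcal L$ has norm at most $D_\theta=2\|\mathcal LR^-\phi_\theta\|\,|c_v^-(\theta)|/K$.

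Reveal the neurons one at a time. The $k$th martingale difference of $\mathcal LR_Kv$ is $(\mathbb E_k-\mathbb E_{k-1})$ applied to the change caused by $\theta_k$. The Rosenthal–Burkholder inequality in Hilbert space (Pinelis, 1994) and Jensen's inequality give, for $r\ge2$,
$$
\mathbb E\|\mathcal L(R_K-\overline R)v\|^r\le C_r\Big\{\mathbb E\Big(K\int D_\theta^2\,d\rho\Big)^{r/2}+K\sup_\theta\mathbb ED_\theta^r\Big\}.
$$
By hypothesis, $K\int D_\theta^2\,d\rho\prec YZ/K$ and $D_\theta^2\prec YZN/K^2\le YZ/K$. Since $K$ is polynomial in $n$ and $r$ is arbitrary, Markov's inequality completes the proof. ∎

### B.3 Proof of Theorem 3.2

The inductions below have boundedly many steps and are carried out for all tunings satisfying Assumption 3. Removing a neuron changes $b$ and $\kappa$ by factors $1+o(1)$, and it preserves that assumption with a smaller $\delta_0$. Each induction hypothesis is therefore available for $R^-$.

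**Step 1: both networks.** On the event of Lemma A.2, $T/\mu\preceq2R_K^{-1}$. Hence
$$
\int c_v^2\,d\rho=\mu^{-2}\langle R_Kv,TR_Kv\rangle\le4\|v\|_*^2/\mu,\qquad|c_v(\theta)|\le2\|\phi_\theta\|_*\|v\|_*/\mu .
$$
As $\omega_1\asymp1$, Lemma A.1 gives $[c_h]_1^2\prec b^{2s-2q}$ and $[c_{\phi_\theta}]_1^2\prec N$.

Let $\mathcal L$ be evaluation at $x$. By Lemmas B.2 and B.3 with $t=1$, a uniform bound $|R_K\phi_\theta(x)|^2\prec Y$ improves to $b^{2m}+\kappa Y$. Starting from a polynomial bound and iterating, we obtain $|R_K\phi_\theta(x)|^2\prec b^{2m}$. One more application, with $v=h$, gives
$$
|(R_K-\overline R)h(x)|^2\prec b^{2m+2s-2q}/K=b^{2s}/(Kb^{d+1}).
$$
This proves the theorem for the standard network.

**Step 2: the lifted network.** Consider the statement
$$
|R_K\phi_\theta(x)|^2\prec b^{2m}t\,\omega_t(\theta),\qquad[c_{\phi_\theta}]_t^2\prec N\omega_t(\theta),\qquad[c_h]_t^2\prec b^{2s-2q}. \tag{B.4}
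$$
Step 1 proves it for $t=1$. Suppose that it holds at $t$, and let $t'=\max(b,\kappa^{1/4}t)$. Since $\omega_t\le\omega_{t'}\le\kappa^{-1/4}\omega_t$, it holds at $t'$ with an extra factor $\kappa^{-1/4}$ on each right side.

Apply Lemma B.3 at $t'$ to the following maps:

- evaluation at $x$, with $Y=\kappa^{-1/4}b^{2m}t'$;
- $u\mapsto\langle\phi_\cdot,u\rangle/\mu\in L^2(\omega_{t'}\rho)$, with $Y=\kappa^{-1/4}N$;
- $u\mapsto(\omega_{t'}(\theta_0)/N)^{1/2}\langle\phi_{\theta_0},u\rangle/\mu$ for each $\theta_0$, with $Y=\kappa^{-1/4}N$.

Take $Z=\kappa^{-1/4}N\omega_{t'}(\theta)$ for $v=\phi_\theta$, and $Z=\kappa^{-1/4}b^{2s-2q}$ for $v=h$. For each of the three quantities in (B.4), the squared fluctuation is then $\prec\kappa^{1/2}$ times the right side at $t'$. The means satisfy (B.4) by Lemma B.2. So (B.4) holds at $t'$.

After boundedly many steps we reach $t=b$. Lemma B.3 for evaluation at $x$, with $Y=b^{2m+1}$ and $Z=b^{2s-2q}$, gives $|(R_K-\overline R)h(x)|^2\prec b^{2s}/(Kb^d)$. ∎

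## C Proofs for uniform estimation and inference

Write $\widetilde h=\sum_ip_i(\cdot)h(X_i)$ and $\langle u,v\rangle_n=n^{-1}\sum_i\varpi_iu(X_i)v(X_i)$, with norm $\|\cdot\|_n$.

### C.1 Leverage and conditional bias

**Lemma C.1.** *Under the conditions of Theorem 4.1, for every $\delta>0$ the following hold w.o.p.:*
$$
\sup_{y\in\mathcal X}\varpi(y)\sum_ip_i(y)^2\lesssim\frac Nn,\qquad\|p_i\|_{\mathcal X_0}\lesssim\varpi_i^{1/2}\frac Nn\quad\text{for all }i, \tag{C.1}
$$
$$
\|\widetilde h-h\|_{\mathcal X_0}\lesssim b^s\big\{1+n^\delta(Kb^{d_*})^{-1/2}\big\}. \tag{C.2}
$$

*Proof.* Let $\zeta_b$ be a mollifier at scale $b$, supported in $B(0,b)$, that reproduces polynomials of degree at most $2q$. For $y\in\mathcal X$,
$$
|\phi_\theta-\zeta_b*\phi_\theta|(y)\lesssim b^m\mathbf 1\{|P_\theta(y)|\le Cb\}.
$$
Since $Kb\ge n^{\delta_0}$, Chernoff's bound shows that w.o.p. at most $CKb$ neurons satisfy the last condition, simultaneously in $y$. Also $|\nabla\log w|\prec1$, so $w\asymp w(y)\gtrsim\varpi(y)$ on $B(y,b)$. For $u=g_K^\top\beta$, the Cauchy–Schwarz inequality now gives
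$$
\varpi(y)u(y)^2\lesssim b^{-d}\|u\|^2+Kb^{2m+1}|\beta|^2=N\big(\|u\|^2+\lambda|\beta|^2\big).
$$
Put $\Gamma=\int g_Kg_K^\top w$ and $\widetilde g=(\Gamma+\lambda)^{-1/2}g_K$. The last display says that $\varpi|\widetilde g|^2\lesssim N$. Given the features, $\widehat\Gamma$ has mean $\Gamma$ up to a term of norm $O(Kn^{-D_0})\ll\lambda$. The matrix Bernstein inequality therefore gives $\widehat\Gamma+\lambda\succeq\frac12(\Gamma+\lambda)$ w.o.p. This implies (C.1).

Let $r=R_Kh=h-g_K^\top\beta^*$. By Lemmas A.1 and A.2, $\|r\|^2+\lambda|\beta^*|^2\lesssim b^{2s}$ w.o.p. The mollifier argument applied to $r$ then gives $\varpi r^2\lesssim Nb^{2s}$. The normal equations yield
$$
\widetilde h-g_K^\top\beta^*=g_K^\top(\widehat\Gamma+\lambda)^{-1}(\Gamma+\lambda)^{1/2}Z,\qquad Z=\frac1n\sum_i\varpi_i\widetilde g(X_i)r(X_i)-\int\widetilde g\,r\,w .
$$
Given the features, $Z$ is centered up to a negligible error. Its summands have norm $O(Nb^s)$ and second moment $O(Nb^{2s})$. The vector Bernstein inequality gives $|Z|\prec b^s\sqrt{N/n}$. Hence
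$$
\|\widetilde h-g_K^\top\beta^*\|_{\mathcal X_0}\prec b^sN/\sqrt n\le n^{-\delta_0}b^s .
$$
Theorems 3.1 and 3.2 bound $\|r\|_{\mathcal X_0}$, and (C.2) follows. ∎

### C.2 Proof of Theorem 4.1

Condition on features and a design satisfying Lemma C.1. On $\mathcal X_0$, the process $\widehat h-\widetilde h=\sum_ip_i\epsilon_i$ is sub-Gaussian with variance proxy $O(N/n)$. The $p_i$ have polynomial Lipschitz constants. A union bound over a polynomial grid therefore bounds the expected squared supremum by $CN\log n/n$. Add (C.2). The exceptional event contributes negligibly, since always $\|\widehat h\|_{\mathcal X_0}^2\lesssim(n\mu)^{-1}\sum_iY_i^2$. ∎

### C.3 Proof of Theorem 4.4

All bounds in this proof are uniform in $h$. Since $Kb^{d_*}\ge n^{\delta_0}$, the right side of (C.2) is now $O(b^s)$.

**Step 1: nondegeneracy.** Let $v_x$ be a smooth bump supported in $B(x,Lb)$, with $0\le v_x\le1$, $v_x(x)=1$ and $\|v_x\|_{C^s}\lesssim(Lb)^{-s}$. Apply (C.2) to $v_x/\|v_x\|_{C^s}$. For a large fixed $L$, w.o.p. and for all $x\in\mathcal X_0$,
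$$
\sum_ip_i(x)v_x(X_i)\ge1/2 .
$$
The ball contains $O(nb^d)$ design points w.o.p. By the Cauchy–Schwarz inequality, $\sum_ip_i(x)^2\gtrsim N/n$. Define
$$
\Sigma(x,x')=\sum_ip_i(x)p_i(x')\,\mathbb E[\epsilon_i^2\mid X_i].
$$
Together with (C.1), this gives $\Sigma(x,x)\asymp N/n$ on $\mathcal X_0$.

**Step 2: covariance estimation.** Let $\widehat\Sigma$ be $\Sigma$ with $\widehat\epsilon_i^{\,2}$ in place of the conditional variances. By optimality, $\|\widetilde h-h\|_n^2\le\|r\|_n^2+\lambda|\beta^*|^2=O_P(b^{2s})$. By (C.1), $\|\widehat h-\widetilde h\|_n^2=O_P(N/n)$. Since $b^{2s}\le N/n$ for large $n$, (C.1) gives
$$
\sup_{x\in\mathcal X_0}\sum_ip_i(x)^2(\widehat\epsilon_i-\epsilon_i)^2\lesssim\frac{N^2}n\|\widehat h-h\|_n^2=O_P\Big(n^{-2\delta_0}\frac Nn\Big).
$$
Bernstein's inequality and (C.1) also give
$$
\sum_ip_i(x)p_i(x')\big(\epsilon_i^2-\mathbb E[\epsilon_i^2\mid X_i]\big)\prec(N/n)^{3/2},
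$$
uniformly in $x,x'\in\mathcal X_0$. By the Cauchy–Schwarz inequality, $\sup|\widehat\Sigma-\Sigma|=O_P(n^{-c}N/n)$ for some $c>0$.

**Step 3: Gaussian approximation.** Replace $\mathcal X_0$ by a grid of polynomial size $J$, at a cost $o_P(1/n)$ in the normalized suprema. Condition on the features and the design, and put $Z_{ij}=\sqrt n\,p_i(x_j)\epsilon_i/\Sigma(x_j,x_j)^{1/2}$. With $B=C\sqrt N$,
$$
\frac1n\sum_i\mathbb EZ_{ij}^2=1,\qquad\frac1n\sum_i\mathbb E|Z_{ij}|^{2+k}\le B^k\ \ (k=1,2),\qquad\mathbb Ee^{|Z_{ij}|/B}\le2 .
$$
Under these conditions, Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) bounds the distance, over rectangles, between $n^{-1/2}\sum_iZ_i$ and its Gaussian analogue by $C(B^2\log^7(Jn)/n)^{1/6}$. This tends to zero.

We also use Theorems 2 and 3 of Chernozhukov, Chetverikov and Kato (2015), applied to the $2J$ signed coordinates. For the maximum of a centered Gaussian vector with unit variances, they give two bounds:

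- perturbing the covariances by at most $\varepsilon<1$ changes its distribution function by $O(\varepsilon^{1/3}\log^{2/3}(J/\varepsilon))$;
- an interval of length $\varepsilon$ has probability $O(\varepsilon\sqrt{\log J})$.

The first bound and Step 2 show that the bootstrap distribution is uniformly close to that of the Gaussian maximum, in probability. The second shows that perturbations of order $o_P((\log n)^{-1/2})$ do not affect coverage. This applies to the replacement of $\Sigma(x,x)$ by $\widehat\sigma(x)^2$. It also applies to the normalized bias, which is $O(\sqrt{nb^{2s+d}})$.

Hence the coverage tends to $1-\alpha$. Finally, $\widehat c_\alpha=O_P(\sqrt{\log n})$, which gives the stated width. ∎

## D Proofs for the lower bound

### D.1 Preliminaries

Let $S$ be the smoother $v\mapsto\widetilde v$, acting on functions on the design points. It is self-adjoint for $\langle\cdot,\cdot\rangle_n$, satisfies $0\preceq S\preceq I$, and decreases with $\lambda$. Write $\mathfrak R=\mathfrak R_n(K,\lambda)$. By Jensen's inequality and linearity, for every $v\in C^s$,
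$$
\mathbb E\|\widetilde v-v\|_{\mathcal X_0}^2\le\mathfrak R\,\|v\|_{C^s}^2 . \tag{D.1}
$$

We also have
$$
\mathbb E\operatorname{tr}S\lesssim\bar b^{-d}. \tag{D.2}
$$
Indeed, $\operatorname{tr}S\le\min(K,n)$. For $n^{-1/d}\le b\le1$, apply Jensen's inequality to the increasing concave map $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$, first over the design and then over the features. This gives $\mathbb E\operatorname{tr}S\le\operatorname{tr}(I-R)\lesssim b^{-d}$. For $b>1$, use monotonicity.

Fix a small $\delta>0$. Below, constants in exponents do not depend on $\delta$, while multiplicative constants may. If $\bar b\le n^{-2\delta}$, then for deterministic $v$,
$$
\mathbb E\langle v,(I-S)v\rangle_n\lesssim\|v\|_*^2,\quad\text{with }\|\cdot\|_*\text{ taken at bandwidth }n^\delta\bar b. \tag{D.3}
$$
To see this, increase $\lambda$ to that bandwidth, which satisfies Assumption 3. The quadratic form is the empirical version of the minimum in (3.1), so its mean over the design is at most $\langle v,R_Kv\rangle$. Now apply Lemma A.2. Both (D.2) and (D.3) also hold for the smoother $S^-$ with $K-1$ neurons.

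For a scale $\ell$ with $n\ell^d\ge n^\delta$, consider the grid of cubes $Q$ of side $\ell$. Let $\mathcal D$ be the design event on which $\|\mathbf 1_Q\|_n^2\lesssim\ell^d$ for all $Q$, and $\|\mathbf 1_Q\|_n^2\gtrsim\ell^d$ for $Q\subset\mathcal X_0$. It holds w.o.p. By a *bump* we mean a function $0\le\zeta\le1$, smooth at scale $\ell$, that equals one on a grid cube and is supported in its triple, inside $\mathcal X_0$.

### D.2 Proof of Theorem 4.2

Put $\tau=n^{-(4m+3)\delta}$. It suffices to bound $\mathfrak R$ below by each of the three terms, up to a factor $n^{-C\delta}$.

**Step 1: bias.** Suppose that $\bar b\ge n^{2\delta-1/d}$, and take $\ell=n^{-\delta}\bar b$. Let $v=\sum_j\pm\zeta_j$, with independent random signs and $\asymp\ell^{-d}$ disjoint bumps. Then $\|v\|_{C^s}\lesssim\ell^{-s}$. On $\mathcal D$, the average of $\langle v,(I-S)v\rangle_n$ over the signs is at least $c-C\ell^d\operatorname{tr}S$. This quadratic form is nonnegative and at most $\|\widetilde v-v\|_{\mathcal X_0}$. By (D.1) and (D.2), $\mathfrak R\gtrsim\ell^{2s}$.

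**Step 2: variance.** Suppose that $\bar b\le\tau^2$. Take $\ell=n^{2\delta}\bar b$ and one bump $\zeta$. By (D.3) and Lemma A.1,
$$
\mathbb E\langle\zeta,(I-S)\zeta\rangle_n\lesssim n^{-2q\delta}\ell^d .
$$
So $\|\mathbf 1_{\mathcal X_0}S\zeta\|_n^2\gtrsim\ell^d$ with probability tending to one. On that event, the conditional variance of $\langle\zeta,\widehat h\rangle_n=\langle S\zeta,Y\rangle_n$ is $\gtrsim\ell^d/n$. On $\mathcal D$ we have $|\langle\zeta,\widehat h-h\rangle_n|\lesssim\ell^d\|\widehat h-h\|_{\mathcal X_0}$. Hence $\mathfrak R\gtrsim1/(n\ell^d)$.

If $\bar b\notin[n^{2\delta-1/d},\tau^2]$, one of these two steps gives $\mathfrak R\gtrsim n^{-C\delta}$. This suffices, because all three terms are at most one. For the lifted network, the third term never exceeds the first. It remains to treat the third term for the standard network with $\bar b$ in this interval. From now on, $\ell=n^{-\delta}\bar b$.

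**Step 3: the effect of one neuron.** Put $r_\theta=(I-S^-)\phi_\theta$ and $\mathcal E_\theta=\langle\phi_\theta,r_\theta\rangle_n\ge\|r_\theta\|_n^2$. Adding the neuron $\theta$ changes $S^-$ by $r_\theta\otimes r_\theta/(\lambda+\mathcal E_\theta)$. This includes $\lambda=0$, with the convention $0/0=0$. Let $\mathsf D_\theta$ be the mean of this operator over the other neurons.

Given the design, the Hájek projection shows that the variance of $Sv(X_i)$ is at least $K$ times the variance of $\mathsf D_\theta v(X_i)$ under $\theta\sim\rho$. With a fixed positive probability $\phi_\theta$ vanishes on $\mathcal X$, and then $\mathsf D_\theta=0$. The latter variance is therefore comparable to the second moment. By (D.1), for each grid cube $Q\subset\mathcal X_0$,
$$
K\,\mathbb E\,\mathbf 1_{\mathcal D}\int\|\mathbf 1_Q\mathsf D_\theta v\|_n^2\,d\rho\lesssim\ell^d\,\mathfrak R\,\|v\|_{C^s}^2 . \tag{D.4}
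$$

By (D.3), $\mathbb E\mathcal E_\theta\le\overline{\mathcal E}:=C(n^{2\delta}\ell)^{2m+1}$. Put $\lambda'=\lambda+\overline{\mathcal E}$. Jensen's inequality, together with $b\le\bar b$ and $K\bar b^d\ge1$, gives
$$
\mathbb E\frac{\|r_\theta\|_n^2}{\lambda+\mathcal E_\theta}\le\frac{\overline{\mathcal E}}{\lambda'},\qquad\lambda'\lesssim n^{C\delta}K\ell^{2q}. \tag{D.5}
$$

**Step 4: residuals correlate with ridgelets.** Write $\theta=(1+t^2)^{-1/2}(a,-t)$ with $a\in\mathbb S^{d-1}$. On $\{|t|\le\sqrt d+1\}$, the measure $d\rho'=(1+t^2)^{m/2}\,da\,dt$ is comparable to $\rho$.

Choose $\Psi\in C_c^\infty(-1,1)$ with $(-1)^{m+1}\Psi(0)>0$ and vanishing moments of orders $0,\dots,d$. Choose a smooth nonzero $\chi_0\ge0$ supported in the interior of $\mathcal X_0$. Define
$$
u_\theta(z)=\chi_0(z)\,\Psi^{(m+1)}\big((a\cdot z-t)/\ell\big).
$$
On $\mathcal D$ we have $\|u_\theta\|_n^2\lesssim\ell$. Integration by parts in $t$ shows that the operator $\mathsf O=\int\phi_\theta\otimes u_\theta\,d\rho'$ has kernel
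$$
\int\phi_\theta(y)u_\theta(z)\,d\rho'=(-1)^{m+1}m!\,\ell^{m+1}\chi_0(z)\int_{\mathbb S^{d-1}}\Psi\big(a\cdot(z-y)/\ell\big)\,da .
$$
The spherical integral equals $c\int_{-1}^1\Psi(u|z-y|/\ell)(1-u^2)^{(d-3)/2}du$. By the vanishing moments, it is $O(\langle(z-y)/\ell\rangle^{-d-1})$.

On $\mathcal D$, Schur's test therefore gives $\|\mathsf O\|\lesssim\ell^{m+1+d}$, while the diagonal gives $\operatorname{tr}\mathsf O\gtrsim\ell^{m+1}$. Consequently
$$
\int\langle u_\theta,r_\theta\rangle_n\,d\rho'=\operatorname{tr}\big((I-S^-)\mathsf O\big)\ge\ell^{m+1}\big(c-C\ell^d\operatorname{tr}S^-\big).
$$
Take expectations, and use (D.2) and the Cauchy–Schwarz inequality. We obtain
$$
\mathbb E\,\mathbf 1_{\mathcal D}\int\langle u_\theta,\mathsf D_\theta u_\theta\rangle_n\,d\rho'\gtrsim\ell^{2m+2}/\lambda' . \tag{D.6}
$$

**Step 5: discretization.** Take a maximal $\tau\ell$-separated set of parameters $(\theta^j)$ in $\{|t|\le\sqrt d+1\}$, and let $\theta^{j(\theta)}$ be a nearest point to $\theta$. For a grid cube $Q$ meeting the support of $\chi_0$, let $\chi_Q$ be a smooth cutoff at scale $\tau^2$. It equals one within distance $\tau^2$ of the center of $Q$ and vanishes beyond distance $2\tau^2$. Put $u_{Q,j}=(1-\chi_Q)u_{\theta^j}$.

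Since $d\ge2$, on $\mathcal D$ we have
$$
\|u_{Q,j(\theta)}-u_\theta\|_n\lesssim(\tau^{d-1}+\tau)\sqrt\ell\lesssim\tau\sqrt\ell .
$$
Write the integrand of (D.6) as $\sum_Q\langle\mathbf 1_Qu_\theta,\mathsf D_\theta u_\theta\rangle_n$. In the term indexed by $Q$, replace the last $u_\theta$ by $u_{Q,j(\theta)}$. We have $\sum_Q|\langle\mathbf 1_Qu_\theta,r_\theta\rangle_n|\lesssim\sqrt\ell\,\|r_\theta\|_n$. By (D.5), the total error is therefore at most
$$
C\tau\ell\,\overline{\mathcal E}/\lambda'\lesssim n^{-\delta}\ell^{2m+2}/\lambda',
$$
so the lower bound (D.6) survives.

Let $J_Q$ be the set of indices $j(\theta)$ for which the support of $u_\theta$ meets $Q$. The Cauchy–Schwarz inequality and $\|u_\theta\|_n^2\lesssim\ell$ give
$$
\sum_Q\mathbb E\,\mathbf 1_{\mathcal D}\int\sum_{j\in J_Q}\|\mathbf 1_Q\mathsf D_\theta u_{Q,j}\|_n^2\,d\rho\gtrsim\ell^{4m+3}/\lambda'^2 . \tag{D.7}
$$

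**Step 6: the targets.** Let $v_Q=\sum_{j\in J_Q}\pm u_{Q,j}$ with independent random signs. This is a sum of ridgelets through $Q$, with a neighborhood of $Q$ removed.

If $u_{Q,j}$ does not vanish near $y$, its hyperplane passes within $C\ell$ of both $y$ and the center of $Q$, and these points are at least $\tau^2$ apart. Such parameters form a set of measure $O(\ell^2/\tau^2)$. By separation, at most
$$
C\ell^2\tau^{-2}(\tau\ell)^{-d}\lesssim n^{C\delta}\ell^{2-d}
$$
summands are active at any point. Also $|\partial^\alpha u_{Q,j}|\lesssim\ell^{-|\alpha|}$. Apply Hoeffding's inequality on a polynomial grid to the derivatives of order at most $\lceil s\rceil$. This gives
$$
\mathbb E\|v_Q\|_{C^s}^2\lesssim n^{C\delta}\ell^{2-d-2s}.
$$

Now apply (D.4) to $v_Q$, average over the signs, and sum over the $O(\ell^{-d})$ cubes. By (D.7),
$$
K\ell^{4m+3}/\lambda'^2\lesssim n^{C\delta}\ell^{2-d-2s}\,\mathfrak R .
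$$
Using (D.5) and $4q=4m+2d+2$, we conclude that
$$
\mathfrak R\gtrsim n^{-C\delta}\,\frac{\bar b^{2s}}{K\bar b^{d+1}} .
$$
Since $\delta$ was arbitrary, the theorem follows. ∎

### D.3 Proof of Corollary 4.3

In (i), $b=(\log n/n)^{1/(2s+d)}$. Since $s>d/2$ and $\varkappa>d_*/(2s+d)$, the conditions of Theorem 4.1 hold for small $\delta_0$, and $Kb^{d_*}\ge n^{\delta_0}$. Apply that theorem with $\delta=\delta_0$.

For (ii), write $\bar b=n^{-u}$ with $u\in[0,1/d]$. By Theorem 4.2, the exponent of the risk is at least
$$
\max\{-2su,\ du-1,\ (d_*-2s)u-\varkappa\}-\delta .
$$
One of the first two entries exceeds $-2s/(2s+d)$ unless $u=1/(2s+d)$, and at that point the third entry does. By continuity and compactness, the maximum exceeds $-2s/(2s+d)$ by a fixed positive amount. Choose $\delta$ smaller than this amount. ∎
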